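# Leaderless Crowds of Asynchronous Agents with Perfect Recall: Prices, Cutoffs, and Exact Model Checking for Per-Agent Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Coalitional ability under imperfect information and perfect recall is undecidable for asynchronous multi-agent systems. We show that it becomes decidable in large *crowds*, where every module is replicated and agents synchronise anonymously. The goals are per-agent: all agents must stay safe, and those that move infinitely often must satisfy a parity condition.

Above an exponential number of copies, a coalition can win with perfect recall if and only if it can win with one memoryless strategy shared by all copies. Even a central controller that sees the whole history does no better. Ability is characterised by vetoes and prices on synchronisations, which split the problem into one mean-payoff game per module. Deciding ability for all crowd sizes is NP-complete, and 2EXPTIME-complete if next-free LTL replaces parity. It is undecidable if one module is left unreplicated, or if the goal is deadlock freedom.

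## 1 Introduction

Voting schemes and network protocols are run by many participants who play a few roles. Their guarantees should hold however many participants there are, and however much those participants remember.

**Strategic ability.** Such guarantees often concern what a coalition can enforce, written ⟨⟨A⟩⟩γ in alternating-time temporal logic. A positive answer provides a protocol or an attack. A negative answer provides a security guarantee, which is convincing only if it covers attackers with memory.

**Verification of strategic ability.** With imperfect information and perfect recall, the question is undecidable [9]. Gurov et al. [12] approach it for asynchronous multi-agent systems (AMAS) in two ways. Their partial-order reduction shrinks the model but does not decide it. Their knowledge-based construction finds some winning strategies, but cannot show that none exists. Both treat one number of agents at a time.

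We show that replicating the agents, which is a main cause of state explosion, also permits an exact answer. That answer can be computed without building a global model.

**Contribution.** We consider systems Sⁿ with n anonymous copies of *every* module, with any synchronisation pattern and any coalition of roles. A per-agent goal combines safety with a parity or next-free LTL condition on each agent that moves infinitely often.

- For parity goals we prove a dichotomy (Theorem 1). Either one memoryless strategy wins for all n, or every strategy, even a central one, has an outcome on which at least ⌊n/N⌋ agents fail. Here N is exponential in the size of the modules.
- The first case holds exactly when there is a *price certificate*, which is checked on each module separately.
- Perfect-recall ability for all n is NP-complete for parity goals and 2EXPTIME-complete for LTL goals (Theorem 2). It is unchanged under fair scheduling (Proposition 1).
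- Undecidability returns for any fixed n, with one unreplicated module, and for deadlock freedom (Theorem 3).

**Related work.** AMAS and their outcome semantics come from [14, 15, 12]. Known decidable cases of perfect-recall ability restrict the flow of information, for example to a hierarchy [5] or to recurring common knowledge [6], or they restrict strategies and specifications [18]. We assume replication instead.

Without strategic choices, our crowds are the leaderless rendezvous systems of German and Sistla [11]; see [1] for multiparty rendezvous. Two ideas come from that work: populating reachable states with many copies, and describing infinite runs by balanced combinations of cycles. Theorem 1 is a counterpart of their result for games. In parameterized synthesis, cutoffs have been used to obtain semi-decision procedures [13].

The closest result we know is by Bertrand, Fournier and Sangnier [3], who solve parity games on reconfigurable broadcast networks by restricting one player to local behaviours. Their parity condition concerns the global run, and a broadcast needs no receiver. Here every offer needs partners, and the scheduler must make one particular agent fail while others supply those partners forever. Other related problems are reachability under local strategies in broadcast networks [4] and uniform control of non-communicating populations [2].

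Our sequences of prices are adapted from the perfect half spaces used for energy games [17, 8]. The encoding of priorities as weights is standard [16]. The main new ingredients are Lemma 6 and the scheduler built on it.

## 2 Models of Anonymous Interaction

### 2.1 Templates

To let copies of one module synchronise with each other, we name the places that participants occupy in an event.

**Definition 1 (Template).** A *template* S has a finite set P of *ports*, partitioned into *events*, and finitely many *roles*. Role i consists of:

- a finite set Lᵢ of local states, with initial state ιᵢ;
- a *repertoire* Rᵢ, assigning to each state a nonempty family of subsets of P, called *choices*;
- transitions Tᵢ ⊆ Lᵢ × P × Lᵢ.

Every port in a choice at l labels some transition from l.

The sets Lᵢ are disjoint, and L, R, T denote the unions over all roles. We write s = |L|, r for the largest size of an event, and h for the largest number of choices at a state. A port is *private* if it forms an event by itself. An empty choice abbreviates a dummy port whose partner is never offered.

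### 2.2 Crowds

**Definition 2 (Crowd).** The *crowd* Sⁿ has n agents of each role, all starting in their initial states. A *meeting* is an event together with an injective assignment of agents to its ports.

At each step, every agent has a current choice from its repertoire. A meeting is *possible* if each participant's port belongs to that participant's choice. A scheduler picks a possible meeting and, for each participant, a transition labelled by its port. The other agents stay where they are. If no meeting is possible, a silent ε-step occurs.

Thus Sⁿ is an AMAS in the sense of [12], whose events are the meetings. It is anonymous because a choice cannot name partners. Conversely, any AMAS becomes a template S by giving each event one port per owner. Then S¹ is the original system, up to events that never occur.

**Example 1 (Revoting).** There are two events, {issue!, issue?} and {cast!, cast?}. A voter repeats issue?, cast! forever. A clerk performs issue! and then has two choices. It can perform cast? and start again. Or it can perform a second issue!, then cast?, and start again. The clerks want to ensure that revoting eventually stops.

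## 3 Reasoning About Strategies

### 3.1 Strategies

A *coalition* A is a set of roles, and contains all agents of those roles. The other agents are *opponents*. As in [12], an agent's choice may depend on:

- its current local state, for an **ir**-strategy;
- its history of local states with consecutive repetitions removed, for an **iR**-strategy;
- a finite-state summary of that history, for an **iF**-strategy.

Different agents may use different strategies, and these may depend on n. An ir-strategy is *anonymous* if all coalition agents use one function f with f(l) ∈ R(l).

We also consider **central** strategies. These map the whole global history, including the meetings, to choices for all coalition agents. In particular, they can revise an agent's choice whenever anybody moves. Central strategies subsume all the other types.

### 3.2 Outcome Paths

The *standard outcome* of a strategy consists of the infinite paths on which the coalition follows it and the opponents choose freely. The *reactive outcome* keeps only those paths on which ε occurs just when no choice of the opponents makes a meeting possible [15].

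Call a step *admissible* if it executes a meeting in which coalition agents use ports from their prescribed choices, and each opponent at a state l uses a port from ⋃R(l). Both outcomes have two properties.

- Every step other than ε is admissible.
- Every sequence of admissible steps from the initial state is an outcome path or a prefix of one. To extend a finite sequence, take an admissible step if there is one, and ε otherwise.

Sections 4 and 5 use only these properties. We therefore give each opponent the single choice ⋃R(l), and the results hold for both outcomes.

### 3.3 Per-Agent Goals

**Definition 3 (Goals).** A *parity goal* consists of a set of *safe* local states and priorities Ω : T → {0, …, D}. An agent *fails* on a path if

- it visits an unsafe state, or
- it moves infinitely often, and the greatest priority it takes infinitely often is odd.

An *LTL goal* has instead a next-free LTL formula φᵢ over Lᵢ for each role. In the second clause, the agent then fails if its sequence of local states violates φᵢ.

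A strategy *wins* if no agent, inside or outside the coalition, fails on any outcome path.

Winning an LTL goal amounts to

⟨⟨A⟩⟩ ⋀_c ( **G** safe_c ∧ (active_c → φ_c) ),

where active_c says that agent c moves infinitely often. If there are no self-loops, active_c is ⋀_l **GF**¬l_c. The formula then lies in the fragment 1ATL* studied in [12].

**Lemma 1.** A template with an LTL goal can be converted into one with a parity goal, the same ports, doubly exponentially many states and exponentially many priorities. For every n, the conversion preserves the existence of a winning central strategy. Winning ir-strategies of the new crowd yield winning iF-strategies of the old one.

*Proof.* Take a deterministic parity automaton of that size for each φᵢ [19, 22]. Form its product with role i, after it has read ιᵢ.

A transition that changes the local state advances the automaton, and gets the automaton's priority plus 2. A self-loop at l leaves the automaton unchanged. It gets priority 0 if l^ω is accepted from the current automaton state, and 1 otherwise.

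Next-free LTL is invariant under stuttering, so the same agents fail on corresponding paths. Global histories correspond bijectively. Finally, the automaton state is a finite memory that ignores repetitions. ∎

Until Section 5.3, we fix a template, a coalition and a parity goal.

## 4 Price-Based Construction

### 4.1 Certificates

A *veto* is a set B ⊆ P of ports that nobody is supposed to offer. A port is *live* if its event is disjoint from B.

A *price* is a map p : P → ℤ that sums to zero on every event. Intuitively, a participant using port a receives p(a) from its partners. For a multiset C of transitions, p(C) is the sum of the prices of their ports.

A simple cycle C of transitions, possibly a self-loop, is *good for p* if

p(C) > 0, or p(C) = 0 and the greatest priority on C is even.

Otherwise it is *bad for p*.

**Definition 4 (Certificate).** Let B be a veto, p a price, and f a function with f(l) ∈ R(l) for all l ∈ L. Take the transitions (l, a, l′) with a ∈ f(l) and a live. Let G_f be the part of this graph that is reachable from the initial states. The triple (B, p, f) is a *certificate* if:

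- **C1.** Every state l of G_f is safe and satisfies f(l) ∩ B = ∅.
- **C2.** Every simple cycle of G_f is good for p.

Once B and p are fixed, these conditions concern each role separately.

In Example 1, give every transition priority 1, so that winning means termination. Let clerks always issue twice. Take B = ∅, p(issue!) = 2 and p(cast!) = 3. A clerk's cycle earns 2 + 2 − 3 = 1, and a voter's cycle earns −2 + 3 = 1. This is a certificate, although neither module terminates by itself.

### 4.2 Soundness

We decompose a local path in the usual way. Read it from left to right, and delete a simple cycle as soon as one closes. The remainder always has fewer than s transitions.

**Lemma 2.** Suppose that all but finitely many cycles deleted from an infinite path have even greatest priority. Then the greatest priority occurring infinitely often is even. The same holds with "odd" in place of "even".

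*Proof.* All but finitely many transition occurrences are eventually deleted. Hence the greatest recurring priority is the greatest priority of infinitely many deleted cycles. ∎

**Lemma 3 (Soundness).** If (B, p, f) is a certificate, then the anonymous strategy f wins in Sⁿ for every n.

*Proof.* While all agents are in G_f, nobody offers a port of B, by C1. So only live ports are used, and all agents remain in G_f. In particular, they stay safe.

At every moment, the prices of all transitions taken so far sum to zero. Decompose the path of each agent. The total price of the remainders is bounded independently of time, so the total price of the deleted cycles is bounded too.

By C2, each deleted cycle has a nonnegative integer price. Hence only finitely many have positive price, and all the others have even greatest priority. Lemma 2 completes the proof. ∎

### 4.3 Refutations

**Definition 5 (Refutation).** A *refutation* of (B, p) is a set W ⊆ L containing an initial state, together with a map τ, such that:

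- for every safe l ∈ W and every E ∈ R(l) disjoint from B, τ(l, E) is a transition (l, a, l′) with a ∈ E, a live, and l′ ∈ W;
- every simple cycle in the graph H formed by these transitions is bad for p.

We use positional determinacy of finite mean-payoff games [10]. It says that each vertex v has a value ν and that both players have positional strategies with the following property. Every cycle reachable from v has mean weight at least ν under Max's strategy, and at most ν under Min's.

**Lemma 4.** Every pair (B, p) either extends to a certificate or has a refutation.

*Proof.* Give a transition t with port a the weight

w(t) = (s+1)^{D+1} p(a) + (−(s+1))^{Ω(t)}.

A simple cycle has at most s transitions. So its weight is positive if it is good, and negative if it is bad.

Consider the following mean-payoff game.

- At a safe state l, Max picks E ∈ R(l) disjoint from B, at weight 0. If l is unsafe or there is no such E, play enters a sink with a loop of weight −1.
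- At (l, E), Min picks a transition t from l whose port is live and belongs to E, at weight w(t). If there is none, play enters a sink with a loop of weight +1.

Suppose that all initial states have positive value. Max's optimal strategies in the separate roles define f, extended arbitrarily where undefined. They avoid the negative sink, which gives C1. They allow only positive cycles, which gives C2.

Otherwise some initial state has value at most 0. Let τ be Min's optimal strategy, and let W be the set of states reachable from that initial state under τ. The positive sink is unreachable, and no cycle of H has positive weight. So (W, τ) is a refutation. ∎

## 5 Completeness in Large Crowds

A refutation describes how to defeat one agent in isolation. To carry it out in a crowd, the scheduler must keep finding partners among finitely many agents, whose choices can change at every step. We achieve this by running many refutations together, so that they supply partners for each other.

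### 5.1 Balancing Cycles

Distinguish one port in each event, and let d be the number of the remaining ports. We may assume d ≥ 1, by adding an unused event.

For a multiset C of transitions, define its *imbalance* δ(C) ∈ ℤᵈ. The coordinate for port a is the number of uses of a in C, minus the number of uses of the distinguished port of a's event. Then:

- Prices correspond bijectively to vectors λ ∈ ℤᵈ, through p(C) = λ·δ(C).
- δ(C) = 0 if and only if C splits into *bundles*. A bundle has exactly one transition for each port of one event.
- If C is a simple cycle, then δ(C) ∈ {−s, …, s}ᵈ.

Put M = (ds)ᵈ and Λ = {−M, …, M}ᵈ. The number M bounds every determinant of order at most d with entries in [−s, s].

**Lemma 5.** Let u ∈ V ⊆ {−s, …, s}ᵈ. At least one of the following holds.

(a) x₀u + x₁u₁ + … + x_k u_k = 0 for some k ≤ d, some u_j ∈ V, and integers 1 ≤ x_j ≤ M.

(b) Some λ ∈ Λ satisfies λ·u > 0 and λ·v ≥ 0 for all v ∈ V.

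*Proof.* Let t be the rank of V. The fundamental theorem of linear inequalities [21, Theorem 7.1] gives two cases.

In the first, −u is a nonnegative combination of linearly independent vectors of V. Drop the zero terms, apply Cramer's rule and clear the denominator. This gives (a).

In the second, some linear form is nonnegative on V, positive at u, and zero on t − 1 independent vectors of V. Together with u, these vectors form a basis of the span of V. Choose t coordinates on which this basis has determinant Δ ≠ 0.

Let λ be supported on those coordinates, vanish on the t − 1 vectors, and satisfy λ·u = |Δ|. Its entries are cofactors up to sign, so λ ∈ Λ. On the span of V it is a positive multiple of the given form. This gives (b). ∎

A *label* is a sequence ρ = (λ₁, …, λ_k) over Λ with 0 ≤ k ≤ d. Let Γ be the set of labels. A label *extends* each of its prefixes, including itself. Define the price

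p_ρ(C) = Σ_j (dMs+1)^{k−j} λ_j·δ(C).

For a simple cycle we have |λ_j·δ(C)| ≤ dMs. Hence p_ρ(C) has the sign of the first nonzero term of λ₁·δ(C), …, λ_k·δ(C), and is zero if there is none.

**Lemma 6 (Balancing).** Suppose that each label ρ is given a simple cycle C_ρ with p_ρ(C_ρ) ≤ 0. Then there are labels ρ₀, …, ρ_k with k ≤ d, and integers 1 ≤ x_j ≤ M, such that:

1. every ρ_j extends ρ₀;
2. Σ_j x_j δ(C_{ρ_j}) = 0;
3. p_{ρ₀}(C_{ρ₀}) = 0.

*Proof.* Call a label (λ₁, …, λ_e) *flat* if its entries are linearly independent and λ_j·δ(C_ρ) = 0 for all j ≤ e and all its extensions ρ. The empty label is flat. Let ρ₀ be a longest flat label. It satisfies condition 3.

Apply Lemma 5 with u = δ(C_{ρ₀}) and V = {δ(C_ρ) : ρ extends ρ₀}. Case (a) gives conditions 1 and 2.

Suppose that case (b) holds, with vector λ. The entries of ρ₀ vanish on u and λ does not, so λ is independent of them. Hence ρ₀ has length less than d, and ρ₀λ is a label.

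Let ρ extend ρ₀λ. The entries of ρ₀ vanish on δ(C_ρ), so p_ρ(C_ρ) ≤ 0 implies λ·δ(C_ρ) ≤ 0. Case (b) gives the opposite inequality. Thus ρ₀λ is flat, contradicting the choice of ρ₀. ∎

**Lemma 7.** Let H be a graph of transitions in which every simple cycle has price at most 0. Let C be a simple cycle of H. If every transition of C lies on a simple cycle of H with price 0, then C has price 0.

*Proof.* Choose one such cycle for each transition of C, and add them as multisets. The sum contains C and has price 0. After C is removed, in-degree still equals out-degree at every state. So the rest splits into simple cycles of H, and its price −p(C) is at most 0. Also p(C) ≤ 0. ∎

### 5.2 The Scheduler

**Lemma 8.** There is a computable number Q = 2^{poly(|S|)} with the following property. Suppose there is no certificate. Let X be a set of safe states containing all initial states, and let m ≥ 1. Suppose the scheduler is given Qm agents at each state of X.

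Whatever choices are announced before each step, the scheduler can force one of the following, using only admissible steps of the given agents:

(i) an infinite path on which one of them fails;

(ii) a global state in which every state of some X′ ⊋ X holds at least m of them.

*Proof.*

**Teams and cells.** A *team* is a pair θ = (B, ρ) of a veto and a label. There are K = 2^{|P|}|Γ| teams. For each, Lemma 4 gives a refutation (W_θ, τ_θ) of (B, p_ρ), with graph H_θ.

A *cell* is a pair (θ, l) with l ∈ X ∩ W_θ. Every team has a cell, because W_θ contains an initial state.

Set aside m agents at each state of X. They will never move. Put q further agents located at l into each cell (θ, l), where q is fixed below. Agents never change team.

We will show that each cell always holds at least rh agents. Assuming this, the scheduler acts as follows at every step.

**Reading the choices.** In each cell, select r agents with the same current choice. Call them its *delegates*, and call that choice the *cell's choice*. Let B be the set of ports that belong to no cell's choice.

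Consider a cell (θ, l) whose team has exactly this veto B. The state l is safe, and the cell's choice E is disjoint from B. So τ_θ(l, E) is defined. Call it the cell's *arrow*. Its port is live, so every port of its event belongs to some cell's choice.

There are two cases.

**Exit: some arrow leads outside X.** Let a delegate of that cell take the arrow. Fill the other ports of the event with delegates that offer them. The participants can be chosen distinct, since every cell has r delegates. Execute this meeting, remove its participants from their cells, and never move them again.

After sm exits, some state outside X holds at least m removed agents. Together with the agents set aside, this gives (ii), and the scheduler stops.

**Trade: all arrows stay in X.** For each label ρ, the arrows of team θ = (B, ρ) map the nonempty set X ∩ W_θ into itself. So they contain a simple cycle C_ρ. It lies in H_θ, and therefore p_ρ(C_ρ) ≤ 0.

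Apply Lemma 6. Call the resulting data

( B; (ρ_j, C_{ρ_j}, x_j) for j = 0, …, k )

a *deal*, with *head* ρ₀. Take x_j copies of each transition of C_{ρ_j}, tagged with the team (B, ρ_j). This multiset has imbalance zero, so it splits into at most (d+1)Ms bundles. For each deal, fix one list of such bundles once and for all.

The scheduler executes just one bundle now. It keeps a separate pointer for each deal, and goes through that deal's list cyclically on the occasions when the deal is selected.

The bundle can be executed. Each of its tagged transitions is the current arrow of a cell. Their ports differ, so these cells differ. One delegate from each cell takes the arrow, and joins its own team's cell at the target state.

**The cells stay populated.** The number of possible deals is at most

Z = 2^{|P|} (1 + |Γ|·2^{|T|}·M)^{d+1}.

A complete pass through a deal's list has no net effect on the size of any cell, because the tagged transitions form cycles. At any time, each deal has at most one unfinished pass. A bundle takes at most one agent from any given cell. Exits remove at most rsm agents in total.

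Thus every cell always holds at least q − rsm − Z(d+1)Ms agents. Set

q = rh + rsm + Z(d+1)Ms,  Q = 1 + K(rh + rs + Z(d+1)Ms).

By induction on time, cells never fall below rh agents. We use at most m + Kq ≤ Qm agents per state. Since |Γ| ≤ ((2M+1)ᵈ + 1)ᵈ, we have Q = 2^{poly(|S|)}.

**If the scheduler never stops, some agent fails.** In this case there are finitely many exits. From some point on, every step is a trade whose deal is selected infinitely often. Call such deals *recurrent*.

Choose a recurrent deal whose head ρ* is as short as possible. Let B be its veto, and let θ = (B, ρ*). Every bundle of this deal is executed infinitely often. Hence some agent c of team θ moves infinitely often.

Consider any recurrent deal that moves c. The label ρ* occurs in that deal, so ρ* extends its head. By minimality, ρ* is its head. By condition 3 of Lemma 6, the transition taken by c then lies on a simple cycle of H_θ with p_{ρ*}-price zero.

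So c eventually takes only such transitions. By Lemma 7, every simple cycle made of them has price zero. These cycles are bad, so their greatest priorities are odd. By Lemma 2, agent c fails, which is (i). ∎

### 5.3 Characterisation Results

**Theorem 1.** For every template S one can compute N = 2^{poly(|S|)} such that the following holds for every coalition and parity goal, under both standard and reactive outcomes.

1. If there is a certificate, then one anonymous ir-strategy wins in Sⁿ for all n.
2. If there is none, then every central strategy in Sⁿ has an outcome path on which at least ⌊n/N⌋ agents fail.

Consequently, for n ≥ N, a winning ir-, iF-, iR- or central strategy exists in Sⁿ if and only if a certificate exists.

*Proof.* Part 1 is Lemma 3. For part 2, put N = Qˢ, and first consider a block of N agents of each role.

Start with X equal to the set of initial states, and apply Lemma 8 successively with m = Q^{s−1}, Q^{s−2}, …, 1. If X ever contains an unsafe state, an agent has failed, and we stop. The set X can grow at most s − 1 times. So if no unsafe state appears, some application ends in case (i).

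For general n, form ⌊n/N⌋ disjoint blocks, and let their schedulers take steps in turn. Lemma 8 allows arbitrary announced choices, so the interleaving does not affect its guarantee. Some agent fails in every block. By Section 3.2, the resulting sequence of steps is an outcome path or extends to one. ∎

For parity goals and n ≥ N, memoryless model checking thus gives the exact perfect-recall answer, whether positive or negative. No knowledge-based expansion is needed. Lemma 1 transfers the result to LTL.

**Corollary 1.** For every template, coalition and LTL goal one can compute N such that the following are equivalent:

- a central strategy wins in Sⁿ for some n ≥ N;
- an iR-strategy wins in Sⁿ for every n;
- one iF-strategy per role, independent of n, wins in every Sⁿ.

An exponential cutoff is unavoidable. Take one role with states 0, …, k and a sink, where 0 is initial and only k is unsafe. Two agents at a state j < k can meet, after which one goes to j + 1 and the other to the sink. An agent can fail exactly when n ≥ 2ᵏ.

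The scheduler of Lemma 8 leaves many agents idle. Against local strategies this is inessential. Call a path *fair* if no meeting whose participants all move finitely often is possible from some point on.

**Proposition 1.** An iR-strategy wins a parity or LTL goal if and only if no agent fails on its fair outcome paths.

*Proof.* Take an outcome path on which an agent fails, and delete its ε-steps. Let J be the set of agents that move finitely often.

After their last moves, go cyclically through the meetings among agents of J, executing each one that is possible. Interleave this with the remaining original steps. If no step remains possible, append ε^ω.

Local histories outside J are unchanged, so the original steps remain admissible. The failure persists: either an unsafe state has been visited, or the failing agent is outside J. A meeting that violated fairness would lie within J, and would be executed infinitely often, a contradiction. The converse is immediate. ∎

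Suppose every choice contains a private port, such as a timeout. Then all agents move infinitely often on fair paths. For such templates, our results cover unconditional conjunctions of local next-free LTL formulas under fair scheduling, including reachability.

## 6 Model Checking for iR-Strategies

### 6.1 Complexity

The *crowd ability problem* asks whether the coalition has a winning iR-strategy in Sⁿ for every n. By Section 5.3, one may equivalently ask for infinitely many n, or for a single strategy per role that works for all n.

**Theorem 2.** The crowd ability problem is NP-complete for parity goals, and NP-hard already for safety. It is 2EXPTIME-complete for LTL goals.

*Proof.* **Small prices.** Fix B and f. Condition C2 is a system of inequalities λ·δ(C) ≥ b_C, one for each simple cycle C of G_f. Here b_C is 0 if the greatest priority on C is even, and 1 otherwise.

If the system is feasible, a minimal face of its solution set is defined by at most d independent equations. Cramer's rule gives a solution whose numerators and common denominator are at most M in absolute value. Since b_C ≥ 0, multiplying by the absolute value of the denominator preserves the inequalities. So a certificate can always be chosen with λ ∈ Λ.

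**Upper bounds.** For parity goals, we may assume D ≤ 2|T|. Guess B, f and λ ∈ Λ, and check C1. For C2, check that G_f has no cycle of nonpositive weight under the weights of Lemma 4. This takes polynomial time.

For LTL goals, apply Lemma 1, which leaves P and d unchanged. There are doubly exponentially many pairs (B, λ) with λ ∈ Λ. A pair extends to a certificate exactly when all initial states have positive value in the game of Lemma 4. The size and the weights of that game are at most doubly exponential. Mean-payoff games can be solved in time polynomial in their size and largest absolute weight [23].

**NP-hardness.** Take a 3-CNF formula. For each literal ℓ, create an event {ℓ!, ℓ?}. Each variable x gives a coalition role with one state and choices {x!} and {(¬x)!}, both self-loops. Each clause ℓ₁ ∨ ℓ₂ ∨ ℓ₃ gives an opponent role: a path labelled (¬ℓ₁)?, (¬ℓ₂)?, (¬ℓ₃)? that ends in an unsafe state. All priorities are 0.

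Anonymous ir-strategies are truth assignments, and exactly the satisfying ones win. Theorem 1 completes the reduction.

**2EXPTIME-hardness.** We reduce from LTL realisability, which is 2EXPTIME-hard [20]. Use one coalition role with private ports only. In each round it leaves a state *start*, passes through a state x₀ or x₁ for each variable x, and returns to *start*. An output bit is selected by two singleton choices. An input bit is selected by the scheduler, from one choice containing both ports.

Translate the specification, leaving Boolean connectives unchanged, by

- x′ = ¬(x₀ ∨ x₁) **U** x₁;
- (**X**ψ)′ = start **U** (¬start ∧ (¬start **U** (start ∧ ψ′)));
- (ψ **U** χ)′ = (start → ψ′) **U** (start ∧ χ′).

The result is next-free and of linear size. The copies never interact, and each can be scheduled forever. So the coalition wins if and only if the specification is realisable. ∎

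### 6.2 Limits of Decidability

**Theorem 3.** The existence of a winning iR-strategy is undecidable in each of these settings.

(a) The goal is safety, and the system is Sⁿ for any one fixed n ≥ 1.

(b) The goal is safety, one opponent role has a single agent, and all other roles have n agents.

(c) All roles have n agents, and the goal is that no ε-step occurs.

In (b) and (c), this holds whether one asks about all n or about all sufficiently large n.

*Proof.* It is undecidable whether two players with synchronous perfect recall and partial observation can keep a finite concurrent game safe against a third [9].

Simulate such a game with two coalition roles and an opponent role, the *referee*, which stores the game state. In each round, the referee sends each player its observation and then receives its action. A player goes from an idle state, where it must accept any observation, to a state recording that observation. There it selects an action by a singleton choice and returns to idle. The referee then privately selects the third player's action and updates the game state.

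Referee states that store unsafe game states are unsafe. With one agent per role, iR-strategies are exactly the strategies of the synchronous game.

Now give the three roles new initial states, where they must offer a joint event *begin* that starts the simulation.

For (a), give *begin* n further ports. They are offered only by a new opponent role, whose agents halt after using one. For (b), give it one further port, offered once by the unreplicated agent. In both cases *begin* occurs at most once, and it can involve any triple of copies. So the coalition wins if and only if the synchronous game is won.

For (c), add no role, and change the referee as follows. It always offers all its ports.

- Any two started referees can meet by self-loops.
- A started referee in a safe state has a private self-loop.
- A referee in an unsafe state stops simulating. By a self-loop, it can meet an unstarted referee and send it to a halting state.

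Before any referee starts, *begin* is possible. Once two have started, they can always meet. While exactly one has started, the simulation is faithful, and there is no deadlock as long as it is safe. If it becomes unsafe, that referee can dismiss all the others, after which no meeting is possible. So for every n, the coalition can avoid ε if and only if the synchronous game is won. ∎

Part (a) is consistent with Theorem 1, because the cutoff N grows with the template.

## 7 Conclusions

For per-agent parity goals in large anonymous crowds without a leader, neither memory nor information increases the ability of a coalition. Whatever it can enforce, it can enforce by withholding some ports and following a memoryless rule justified by prices. This yields a sound and complete verification method that works on the modules alone. Its negative answers hold even against centrally controlled attackers.

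Theorem 3 shows that the method cannot be extended to arbitrary unique agents or to deadlock freedom. It remains open which restricted unique agents can be allowed, such as a single coercer, and what happens when agents can meet only their neighbours in a sparse network. The models surveyed in [7] are natural candidates.
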